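# Unsupervised Transfer Classification without Independence Assumptions: Recovering Labels from Co-occurrence Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the labels of a class can be inferred from its co-occurrence with other classes, if nothing is assumed about how the classes are related. Take $n$ examples annotated with $K$ binary classes. Hide one class, and reveal how many of these examples it shares with each conjunction of fewer than $2r$ other classes. Suppose that $r$ is fixed, $n=o(K^r)$, and the counts are accurate to $o(\sqrt n)$. We prove that in **every** data set, for all but $o(K)$ choices of the hidden class, a linear program recovers all but $o(n)$ of the hidden labels. The threshold $K^r$ is optimal up to a constant factor, and so is the accuracy $\sqrt n$ when $n\ge K^{\Omega(1)}$.

Two further results cover larger, i.i.d. training sets. First, for most choices of the hidden class, the same counts suffice to learn a target from any family of VC dimension $d$, provided $d\ln(2en/d)=o(K^r)$ and $d=o(n)$. Second, suppose sufficiently accurate statistics come from an external source, the sample is large, and $K=r\ell$ with $\ell\ge2$. The average error is then $O(H/(r\ln\ell)+1/\ell)$, where $H$ is the entropy of the label vector. The first term is optimal for $2\le H\le r\ln\ell$.

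**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Unsupervised Transfer Classification, Zero-shot Learning, Contingency Tables, Orthogonal Arrays

## 1. INTRODUCTION

Aggregate statistics about a class are often easier to obtain than its labels. A search engine, for example, reports how many documents carry a given combination of tags. Yang et al. [21] proposed to build a classifier for a *target class* from such statistics, and named the problem unsupervised transfer classification. The learner receives

- training examples labeled only for other classes, the *auxiliary classes*, and
- *class information*, which states how often the target occurs, alone and together with auxiliary classes.

They proved consistency when the features are independent of each auxiliary label given the target label, and acknowledged that this may fail in applications. Their experiments hid each class in turn and averaged the results, and their method performed well. This raises a basic question: what does class information determine on an arbitrary data set?

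For a single prescribed target it may determine almost nothing. If all auxiliary labels are constant, only the prior is revealed. We show that the answer changes once the error is averaged over the choice of target, as in the protocol of [21]. The class information then determines most of the *individual labels*, up to a sample size governed by its *order*, the largest number of classes in one count. The statistics of [21] have order two, and longer conjunctive queries give higher orders. With $K$ classes and $n$ examples, our results are the following.

- **Label recovery.** For fixed $r$ and $n=o(K^r)$, training-set counts of order $2r$ with errors $o(\sqrt n)$ determine almost all labels of almost all classes, in every data set (Theorem 1).
- **Larger training sets.** For i.i.d. data and a target in a family of VC dimension $d=o(n)$, the condition on $n$ relaxes to $d\ln(2en/d)=o(K^r)$ (Theorem 2).
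- **External statistics.** When the label vector has small entropy, accurate population statistics can replace training-set counts (Theorem 3 and Corollary 1).
- **Lower bounds.** The threshold $K^r$, the accuracy $\sqrt n$ and the entropy term are optimal up to constants, in the ranges given in the abstract (Theorem 4).

Section 2 discusses earlier work. Section 3 gives the method and its guarantees, Section 4 the lower bounds, and Section 5 the open questions. The theorems are proved in the appendix.

## 2. RELATED WORK

Three lines of research bear on our results.

**Zero-shot Learning** Co-occurrence statistics are used to transfer classifiers in [21, 11]. The assumption of [21] is close to the one made for learning from label proportions in [16]. Palatucci et al. [15] give a PAC bound for randomly drawn classes with learnable attribute codes. Mehta and Harchaoui [10] bound the zero-shot error through a residual conditional dependence. Mazzetto et al. [9] determine the worst-case error for a fixed matrix of pairwise class–attribute probabilities. Theorem 1 differs from these results in that it recovers the labels themselves and depends only on the size and sparsity of the data set and the accuracy of the counts.

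**Reconstruction Attacks** Dinur and Nissim [4] showed that random subset sums with errors $o(\sqrt n)$ reveal a hidden binary column. Kasiviswanathan et al. [7] extended this to contingency tables, with improvements in [2, 19, 6]. These are the results closest to Theorem 1. They recover any target column from counts of order $k$, for $n$ up to $K^{k-1}$ apart from logarithmic factors, when the auxiliary table has *independent random entries*. Their proofs bound a least singular value that can be zero for a general table. We treat every table and most of its columns. The admissible noise remains $o(\sqrt n)$, and the threshold becomes $K^{\lfloor k/2\rfloor}$.

**Limited Independence** Rao [18] proved that a binary orthogonal array of strength $2r$ with $K$ columns has at least $\sum_{j\le r}\binom Kj$ rows. See [1] for constructions and [5] for entropy versions. In such an array, complementing a column changes no count of order $2r$. Theorem 1 shows that order $K^r$ rows are needed as soon as a constant fraction of the entries is ambiguous, with no independence among the columns. The chain-rule argument behind the pinning lemma [12, 17] gives error $O(H/r)$ for labels of entropy $H$. Theorem 3 gains a factor $\ln(K/r)$, at the cost of an additive $O(r/K)$. Its proof uses a distribution on pairs of eigenvalues due to Nussbaum and Szkoła [14].

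## 3. TRANSFER CLASSIFICATION FROM CO-OCCURRENCE COUNTS

We define the problem, describe the estimator, and then analyze it in three regimes.

### 3.1 Problem Definition

Each example $\mathbf x_i$, $i=1,\dots,n$, has a label vector $y_i=(y_i^1,\dots,y_i^K)\in\{0,1\}^K$. We call the $n\times K$ array of labels the *table*. Here $K$ counts all classes. When class $t$ is the target, its column $y^t$ is hidden and the other columns are visible.

Write $y_i^S=\prod_{k\in S}y_i^k$. The class information of order $2r$ consists of estimates $\widetilde N_t(S)$ of the counts

$$N_t(S)=\sum_{i=1}^n y_i^t\,y_i^S,\qquad S\subseteq[K]\setminus\{t\},\quad |S|\le 2r-1. \tag{1}$$

For $r=1$ these are equivalent to the prior and the conditional probabilities of [21], measured on the training set.

Call $q\in[0,1]^n$ **$\alpha$-consistent** for $t$ if $|\sum_i q_iy_i^S-N_t(S)|\le\alpha$ for every $S$ in (1). The ambiguity left by the class information is

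$$\operatorname{err}_t(\alpha)=\max\Big\{\tfrac1n\|q-y^t\|_1:\ q\text{ is }\alpha\text{-consistent for }t\Big\}.$$

### 3.2 Maximum Entropy Model over Label Conjunctions

Following [21], we maximize entropy under inequality constraints. Our feature functions are the conjunctions of auxiliary labels:

$$\begin{aligned}\max_{q\in[0,1]^n}\quad&-\sum_{i=1}^n\big[q_i\ln q_i+(1-q_i)\ln(1-q_i)\big]\\ \text{s.t.}\quad&\Big|\sum_{i=1}^n q_iy_i^S-\widetilde N_t(S)\Big|\le\alpha\quad\text{for all }S\text{ in (1)}.\end{aligned}\tag{2}$$

If each estimate is within $\alpha$ of its count, then $y^t$ is feasible and every feasible point is $2\alpha$-consistent. Our analysis uses only feasibility. It therefore suffices to solve a linear program with $n$ variables and $O(n+K^{2r-1})$ constraints.

The solution serves as a vector of soft labels. For any predictor $h$ and any loss $\Lambda$ with values in $[0,1]$, linearity in the label gives

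$$\Big|\frac1n\sum_i\big[q_i\Lambda(h(\mathbf x_i),1)+(1-q_i)\Lambda(h(\mathbf x_i),0)\big]-\frac1n\sum_i\Lambda(h(\mathbf x_i),y_i^t)\Big|\le\operatorname{err}_t(2\alpha).$$

Thus, in any model family, minimizing the soft-label loss comes within $2\operatorname{err}_t(2\alpha)$ of the best supervised training loss.

### 3.3 Recovering the Labels

**THEOREM 1 (Label Recovery).** *Consider any table in which each example has at most $L$ labels and each class has at most $m$ examples, where $1\le L\le K$ and $1\le m\le n$. Let $r\ge1$, and suppose*

$$\kappa:=\frac{m^{1/r}}{L}+\Big(\frac KL\Big)^{2r}\frac{\alpha^2}{n}\le1.$$

*Then class information of order $2r$ satisfies*

$$\frac1L\sum_{t=1}^K\operatorname{err}_t(\alpha)\le36\,\kappa^{2^{-r}}.$$

*In particular, every table satisfies*

$$\frac1K\sum_{t=1}^K\operatorname{err}_t(\alpha)\le36\Big(\frac{n^{1/r}}K+\frac{\alpha^2}n\Big)^{2^{-r}}.\tag{3}$$

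Appendix A contains the proof. If the right side of (3) is $\varepsilon^2$, Markov's inequality shows that all but $\varepsilon K$ classes have error at most $\varepsilon$. The general form matters for sparse tables, where predicting zero already has small error. It compares the total number of mistakes with $nL$, and for exact counts it only asks that $m$ be small compared with $L^r$.

The theorem also has a privacy reading. In any binary database with $n=o(K^r)$ records, releasing the $2r$-way marginals with noise $o(\sqrt n)$ exposes almost every attribute to an adversary who knows the other attributes.

To see why order $2r$ corresponds to $K^r$, put $z^t=2y^t-1$. When $n\ll K^r$, many polynomials of degree $r$ vanish on all rows. Write one as $f+z^tg$, where $f$ and $g$ do not involve class $t$. On the rows we have $-fg=z^tg^2$. The left side has degree at most $2r-1$ in the auxiliary labels, so exact counts force

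$$0=\sum_i(y_i^t-q_i)\,z_i^t\,g(y_i)^2=\sum_i|y_i^t-q_i|\,g(y_i)^2 .$$

This fixes the label wherever $g\neq0$. The argument is not sufficient, however. It tolerates no noise, and $g$ may vanish on most rows for every choice of polynomial and of $t$. This happens when most rows equal one vector whose Hamming neighbors also occur in the table. The proof instead uses $r$ layers of approximately vanishing polynomials, and bounds the errors in each layer by those in the next.

### 3.4 Consistency Analysis for Large Training Sets

Theorem 1 allows the target column to be arbitrary. If we search within a hypothesis family and the examples are random, the training set may be far larger than $K^r$. We assume the usual measurability conditions.

**THEOREM 2.** *For every $r\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $(\mathbf x_i,y_i)$ be i.i.d. from any distribution on $\mathcal X\times\{0,1\}^K$, and let $\mathcal H$ be a family of binary classifiers of VC dimension $d$, with $1\le d\le n$. Suppose*

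$$d\ln(2en/d)\le cK^r\qquad\text{and}\qquad\alpha\le c\sqrt n.$$

*Let $\mathcal H_t$ be the set of $h\in\mathcal H$ for which $(h(\mathbf x_i))_{i\le n}$ is $\alpha$-consistent for $t$. Then*

$$\mathrm E\Big[\frac1K\sum_{t=1}^K\ \sup_{h\in\mathcal H_t}\Pr\big(h(X)\ne Y^t\big)\Big]\le\varepsilon+C\sqrt{d/n},$$

*where $C$ is an absolute constant and an empty supremum is zero.*

The proof is in Appendix B. If the target is given by a member of $\mathcal H$, then $\mathcal H_t$ is nonempty. For most such targets, any hypothesis that reproduces the counts is therefore accurate. For fixed $r$ and accuracy, about $(d\ln n)^{1/r}$ arbitrary classes suffice. We do not claim that a consistent hypothesis can always be found efficiently.

### 3.5 Class Information from External Sources

Counts extrapolated from an independent corpus typically have errors of order $\sqrt n$ or more, so the preceding theorems do not cover them. The next result allows errors proportional to $n$. Entropies are in nats.

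**THEOREM 3.** *Let $K=r\ell$ for an integer $\ell\ge2$. Suppose that changing at most $\delta nK$ entries of the table produces a table whose rows have empirical entropy at most $H$. Then*

$$\frac1K\sum_{t=1}^K\operatorname{err}_t(\alpha)\le\frac{8H}{r\ln\ell}+64\delta+\frac{16}{\ell}+9^r\ell^{r/2}\,\frac\alpha n .$$

See Appendix C for the proof. One may always take $\delta=0$ and $H=\ln n$, which complements (3) when $r$ is large.

**COROLLARY 1.** *Let $K=r\ell$ as above and let the examples be i.i.d. Suppose the label vector can be coupled with a binary vector of entropy at most $H$ that differs from it in at most $\delta K$ coordinates on average. Suppose a source gives each probability $\mathrm E[Y^tY^S]$, for $S$ as in (1), to within $\tau$. Solve (2) with $\widetilde N_t(S)$ equal to $n$ times the given value and with $\alpha=n\tau'$, where*

$$\tau'=\tau+\sqrt{\frac{\ln(2nK^{2r})}{2n}}.$$

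*Output any $q\in[0,1]^n$ if (2) is infeasible. Then the expectation of $\frac1n\|q-y^t\|_1$, averaged over $t$, is at most*

$$\frac{8H}{r\ln\ell}+64\delta+\frac{16}\ell+2\cdot9^r\ell^{r/2}\tau'+\frac1n .$$

PROOF. There are at most $K^{2r}$ distinct counts. By Hoeffding's inequality, all the estimates are within $\alpha$ of their counts with probability at least $1-1/n$. Apply Theorem 3 with tolerance $2\alpha$, using the coupled vectors as the modified table. Its bound is linear in $H$ and $\delta$, and the expected empirical entropy is at most $H$ by concavity. □

## 4. LOWER BOUNDS

Consider any method that sees the features, the auxiliary labels and the class information, and outputs $q\in[0,1]^n$. Let $e_t$ be its expected error $\frac1n\|q-y^t\|_1$ on target $t$. Class information of order $2r+1$ is defined as in (1), with $|S|\le2r$.

**THEOREM 4.** *For every method and every $r\ge1$, the following hold.*

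*(a) Let $L\ge2$ be a power of two dividing $K$. There is a table with $n=2KL^{r-1}$ examples, at most $L$ labels per example and $L^r$ examples per class, for which $\frac1L\sum_te_t\ge\frac12$, even with exact counts of order $2r+1$.*

*(b) Let $n,K\ge2$ be powers of two. There is a table, together with class information of order $2r+1$ accurate to $2r\frac{\ln K}{\ln n}\sqrt n$, for which $\frac1K\sum_te_t\ge\frac12$.*

*(c) Let $K=r\ell$ with $\ell\ge2$, let $H\ge2$, and let $n$ be arbitrary. There is a distribution with label entropy at most $H$ for which, even with exact probabilities of order $2r+1$,*

$$\frac1K\sum_te_t\ge\min\Big\{\frac12,\ \frac{H}{16\,r\ln\ell}\Big\}.$$

Appendix D derives these bounds from classical codes. By (3) and part (a) with $L=K$, for every fixed order $k\ge2$ the threshold for recovery in all tables is $n=\Theta(K^{\lfloor k/2\rfloor})$. Passing from an even order to the next odd order does not change it.

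## 5. CONCLUSIONS

Averaged over the choice of target, unsupervised transfer classification needs no assumption relating the classes. Training-set counts of order $2r$ reveal most individual labels of up to a constant times $K^r$ examples, and this order of growth is optimal. For external statistics, the worst-case error is governed by the entropy of the labels.

The guarantees do not identify which classes are the exceptions. The exponent $2^{-r}$ in Theorem 1 also makes its constants impractical for large $r$, and we do not know the best exponent. Finally, we have not proved a lower bound matching the condition on $d$ in Theorem 2.

## APPENDIX

Throughout, $\widehat{\mathrm E}$ averages over the $n$ rows, and we usually omit the row index. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis vectors are $\mathbf e_t$.

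## A. PROOF OF THEOREM 1

For each $t$ fix an $\alpha$-consistent vector $q^t$, and set

$$\Delta^t=y^t-q^t,\qquad\theta=\frac1L\sum_t|\Delta^t|.$$

Because $q^t$ has entries in $[0,1]$, we have $|\Delta^t|\le1$ and $\Delta^t=(2y^t-1)|\Delta^t|$. We must bound $\widehat{\mathrm E}\,\theta$.

Fix a parameter $b\ge1$ and put $D_j=b^jn/m$. Let $\phi(y)=y/\sqrt L$, so that $\|\phi\|\le1$ on the rows. Define vector-valued polynomials by $u_0=1$ and

$$v_j=\phi\otimes u_{j-1},\qquad u_j=(I-\Pi_j)v_j,\qquad j=1,\dots,r.$$

Here $\Pi_j$ is the orthogonal projection onto the leading $\lfloor D_j\rfloor$ eigenvectors of $\widehat{\mathrm E}[v_jv_j^\top]$, or onto the range of this matrix if its rank is smaller. These objects depend on the whole table and appear only in the analysis. When $t$ is understood, a bar denotes evaluation after setting $y^t$ to zero, with the projections held fixed. We need four facts.

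**(F1)** By induction, each of $u_j$ and $v_j$ is the image of $\phi^{\otimes j}$ under a fixed linear map of norm at most one. In particular, $u_j,\bar u_j,v_j,\bar v_j$ have norm at most one on the rows.

**(F2)** We have $\operatorname{rank}\Pi_j\le\min(D_j,n)$. Since $\widehat{\mathrm E}[v_jv_j^\top]$ has trace at most one, $\|\widehat{\mathrm E}[u_ju_j^\top]\|\le1/D_j$ for $j\ge1$. Hence

$$\|\widehat{\mathrm E}[y^tu_ju_j^\top]\|\le1/D_j\qquad\text{for all }t\text{ and all }0\le j\le r.$$

For $j=0$ this is the assumption $\widehat{\mathrm E}\,y^t\le m/n$.

**(F3)** The tensor $\bar\phi^{\otimes j}$ is obtained from $\phi^{\otimes j}$ by setting some entries to zero. Thus

$$\|\phi^{\otimes j}-\bar\phi^{\otimes j}\|^2=\|\phi\|^{2j}-\|\bar\phi\|^{2j}\le jy^t/L.$$

By (F1), both $\|u_j-\bar u_j\|$ and $\|v_j-\bar v_j\|$ are at most $y^t\sqrt{r/L}$.

**(F4)** For $s\le2r-1$, consistency bounds each of the $K^s$ entries of $\widehat{\mathrm E}[\Delta^t\bar\phi^{\otimes s}]$ by $L^{-s/2}\alpha/n$ in absolute value. Therefore

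$$\|\widehat{\mathrm E}[\Delta^t\bar\phi^{\otimes s}]\|\le(K/L)^{s/2}\alpha/n.$$

Define $a_j=\widehat{\mathrm E}[\theta\|u_j\|^2]$, so that $a_0=\widehat{\mathrm E}\,\theta$.

**LEMMA 1.** *For $0\le j<r$,*

$$a_j\le2\sqrt{a_{j+1}}+\eta,\qquad\text{where}\quad\eta=5r\sqrt{\frac bL}+3\Big(\frac KL\Big)^r\frac{\alpha}{\sqrt n}.$$

PROOF. Abbreviate $u=u_j$, $v=v_{j+1}$, $u'=u_{j+1}$ and $\Pi=\Pi_{j+1}$. Write $u'=\sum_t\mathbf e_t\otimes u'_t$. Consider

$$p_t=2\sqrt L\,\langle\mathbf e_t\otimes\bar u,\ \Pi\bar v\rangle-\|\bar u\|^2,$$

a polynomial of degree at most $2j+1$ in the labels other than $y^t$. We bound

$$T=\frac1L\sum_t\widehat{\mathrm E}[\Delta^tp_t]$$

from both sides.

*Upper bound.* Let $\Pi^{(t)}$ be the $t$-th block of rows of $\Pi$. By (F1) and (F4),

$$\widehat{\mathrm E}\big[\Delta^t\langle\mathbf e_t\otimes\bar u,\Pi\bar v\rangle\big]\le\|\Pi^{(t)}\|_F\,\big\|\widehat{\mathrm E}[\Delta^t\bar u\bar v^\top]\big\|_F\le\|\Pi^{(t)}\|_F\Big(\frac KL\Big)^{r-1/2}\frac\alpha n.$$

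Moreover $\sum_t\|\Pi^{(t)}\|_F\le\sqrt{K\operatorname{rank}\Pi}\le\sqrt{Kn}$.

The matrix $\widehat{\mathrm E}[\Delta^t\bar u\bar u^\top]$ has rank at most $n$, so its trace is bounded in absolute value by $\sqrt n$ times its Frobenius norm. This gives

$$\big|\widehat{\mathrm E}[\Delta^t\|\bar u\|^2]\big|\le(K/L)^{r-1}\alpha/\sqrt n.$$

Summing both estimates over $t$,

$$T\le3(K/L)^r\alpha/\sqrt n.\tag{4}$$

*Lower bound.* Substituting $\Pi\bar v=v-u'-\Pi(v-\bar v)$ yields

$$p_t=\big(2y^t\langle\bar u,u\rangle-\|\bar u\|^2\big)-2\sqrt L\langle\bar u,u'_t\rangle-2\sqrt L\langle\Pi(\mathbf e_t\otimes\bar u),\,v-\bar v\rangle.$$

The first bracket equals $-\|u\|^2$ when $y^t=0$, and $\|u\|^2-\|u-\bar u\|^2$ when $y^t=1$. By (F3), the last term has absolute value at most

$$2\sqrt r\,y^t\Big(\|\Pi(\mathbf e_t\otimes u)\|+\sqrt{r/L}\Big).$$

Consequently, on every row,

$$(2y^t-1)p_t\ge\|u\|^2-2\sqrt L\,\|u'_t\|-2\sqrt r\,y^t\|\Pi(\mathbf e_t\otimes u)\|-\frac{3r}{\sqrt L}\,y^t.\tag{5}$$

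Multiply (5) by $|\Delta^t|/L$, sum over $t$, and average over the rows. The left side becomes $T$, and the first term on the right becomes $a_j$.

For the second term, $\sum_t|\Delta^t|^2\le L\theta$, so Cauchy–Schwarz gives

$$\frac2{\sqrt L}\,\widehat{\mathrm E}\sum_t|\Delta^t|\,\|u'_t\|\le2\,\widehat{\mathrm E}\big[\sqrt\theta\,\|u'\|\big]\le2\sqrt{a_{j+1}}.$$

For the third term, let $B$ be the block diagonal matrix with blocks $\widehat{\mathrm E}[y^tuu^\top]$. By (F2),

$$\widehat{\mathrm E}\sum_ty^t\|\Pi(\mathbf e_t\otimes u)\|^2=\operatorname{tr}(\Pi B)\le D_{j+1}/D_j=b.$$

Since $\sum_ty^t\le L$ and $|\Delta^t|\le1$, Cauchy–Schwarz bounds the third contribution by $2\sqrt{rb/L}$. The fourth is at most $3r/\sqrt L$. As $b\ge1$, we obtain

$$T\ge a_j-2\sqrt{a_{j+1}}-5r\sqrt{b/L}.$$

Together with (4), this proves the lemma. □

Now take $b=m^{1/r}$. Then $D_r=n$, so $u_r$ vanishes on all rows and $a_r=0$. Also $\eta\le\sqrt{25r^2+9}\,\sqrt\kappa\le6r\sqrt\kappa$.

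If $\eta\le1$, Lemma 1 gives $a_{r-1}\le\eta$. Since $2\sqrt6+1<6$, induction gives $a_{r-1-j}\le6\eta^{2^{-j}}$ for $0\le j<r$, and so $a_0\le6\eta^{2^{1-r}}$.

The same bound holds if $\eta>1$. Indeed, the constraint for $S=\emptyset$ implies $\|\Delta^t\|_1\le2\|y^t\|_1+\alpha$, so $a_0\le2+K\alpha/(Ln)\le3$, using $\kappa\le1$.

Finally $(6r)^{2^{1-r}}\le6$, which gives $a_0\le36\kappa^{2^{-r}}$. For (3), take $L=K$ and $m=n$; that inequality is trivial when $\kappa>1$. □

## B. PROOF OF THEOREM 2

We use the following small ball estimate [20, Corollary 2.4]. There is an absolute constant $c_0>0$ such that, for any nonzero matrix $B$, any vector $w$, and a vector $\sigma$ of independent uniform signs,

$$\Pr\big(\|w+B\sigma\|<\tfrac12\|B\|_F\big)\le2\exp\big(-c_0\|B\|_F^2/\|B\|^2\big).\tag{6}$$

Let $\beta>0$ be small. Put

$$c=\beta^{r+3},\qquad\Gamma=d\ln(2en/d),\qquad R=\lceil\beta^{r+1}K^r\rceil.$$

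Since $1\le\Gamma\le cK^r$, we have $K\ge1/\beta$ and

$$\Gamma/\beta^2\le R\le2\beta(\beta K)^r.$$

Use the construction of Appendix A with $L=K$, $m=n$ and $b=\beta K\ge1$. Let $q^t$ be the prediction vector of a member of $\mathcal H_t$ with the largest training error, or $q^t=y^t$ if $\mathcal H_t$ is empty. Now $a_r$ need not vanish, and we show that its expectation is small.

**LEMMA 2.** *If $\beta$ is below an absolute constant, then for each $t$ there is a random subspace $V_t$ of dimension at most $R$ such that*

$$G_t:=\widehat{\mathrm E}\big[|\Delta^t|\operatorname{dist}(\bar\phi^{\otimes r},V_t)^2\big]\quad\text{satisfies}\quad\mathrm E\,G_t\le8\beta.$$

PROOF. Generate the training set by drawing $2n$ i.i.d. examples, arranged in $n$ pairs, and selecting one from pair $i$ according to an independent uniform sign $\sigma_i$. A prime marks the second member of a pair.

Let $V_t$ be spanned by the leading $R$ eigenvectors of the second moment matrix of $\bar\phi^{\otimes r}$ over all $2n$ examples. Let $\xi$ be the component of $\bar\phi^{\otimes r}$ orthogonal to $V_t$. Then

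$$\Sigma=\sum_i(\xi_i\xi_i^\top+\xi_i'\xi_i'^\top)$$

has trace at most $2n$ and norm at most $2n/R$. By exchangeability of the $2n$ examples,

$$\mathrm E\langle\xi_i,\xi_i'\rangle^2\le\frac{\mathrm E\|\Sigma\|_F^2}{2n(2n-1)}\le\frac2R.$$

Thus $W=\sum_i|\langle\xi_i,\xi'_i\rangle|$ satisfies $\mathrm EW\le\sqrt2\,\beta n$.

Condition on the $2n$ examples. By Sauer's lemma [3], the error $\Delta=y^t-h(\mathbf x)\in\{0,\pm1\}$ takes at most $e^\Gamma$ patterns on them as $h$ ranges over $\mathcal H$. For a fixed pattern, the sum of $\Delta\xi$ over the selected examples equals $w+B\sigma$. Here $w$ does not depend on $\sigma$, and $B$ has columns $(\Delta_i\xi_i-\Delta'_i\xi'_i)/2$. We have $BB^\top\preceq\Sigma/2$, so $\|B\|^2\le n/R$. Also

$$4\|B\|_F^2\ge\sum_i\big(|\Delta_i|\,\|\xi_i\|^2+|\Delta_i'|\,\|\xi_i'\|^2\big)-2W.\tag{7}$$

Apply (6) to all patterns with $\|B\|_F^2>\beta n$. Outside an event of probability at most $2\exp(\Gamma-c_0\beta R)\le\beta$, each such pattern satisfies

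$$\|w+B\sigma\|>\tfrac12\sqrt{\beta n}\ge\alpha.$$

On the other hand, (F4) with $s=r$ shows that every member of $\mathcal H_t$ has $\|w+B\sigma\|\le\alpha$. Outside the exceptional event its pattern therefore has $\|B\|_F^2\le\beta n$, and (7) gives $G_t\le4\beta+2W/n$. Since $G_t\le1$ always, $\mathrm EG_t\le(4+2\sqrt2+1)\beta\le8\beta$. □

By (F1), $u_r=A\phi^{\otimes r}$ with $\|A\|\le1$. Let $Q_t$ be the orthogonal projection onto $AV_t$. Using (F3),

$$\|u_r\|^2\le\|Q_tu_r\|^2+\operatorname{dist}(\phi^{\otimes r},V_t)^2\le\|Q_tu_r\|^2+2\operatorname{dist}(\bar\phi^{\otimes r},V_t)^2+\frac{2r}K.$$

By (F2), $\widehat{\mathrm E}\|Q_tu_r\|^2\le R/b^r\le2\beta$. Multiply the display by $|\Delta^t|/K$, sum over $t$, average over the rows, and take expectations. This gives

$$\mathrm E\,a_r\le2\beta+16\beta+2r\beta\le20r\beta.$$

Lemma 1 and Jensen's inequality give

$$\mathrm Ea_j\le2\sqrt{\mathrm Ea_{j+1}}+8r\sqrt\beta\qquad(0\le j<r).$$

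Hence $\mathrm Ea_0\le\varepsilon$ once $\beta$ is small enough in terms of $r$ and $\varepsilon$ alone.

The quantity $a_0$ is the average over $t$ of the largest training error in $\mathcal H_t$. For each $t$, the expected supremum over $\mathcal H$ of the gap between true and training error is at most $C\sqrt{d/n}$ [3]. Adding the two bounds proves the theorem. □

## C. PROOF OF THEOREM 3

Put $z=2y-1$, and divide the classes into $r$ groups of size $\ell$. Let $\phi_g$ be the restriction of $z$ to group $g$, divided by $\sqrt\ell$. Define unit vectors by $w_0=1$ and $w_g=\phi_g\otimes w_{g-1}$, and set $\rho_g=\widehat{\mathrm E}[w_gw_g^\top]$.

Write $\mathsf S(\rho)=-\operatorname{tr}(\rho\ln\rho)$ for the von Neumann entropy, and let $s_g=\mathsf S(\rho_g)-\mathsf S(\rho_{g-1})$. Then $\sum_gs_g=\mathsf S(\rho_r)$.

**LEMMA 3.** *For every group $g$,*

$$\frac1\ell\sum_{t\text{ in group }g}\operatorname{err}_t(\alpha)\le\frac{8s_g}{\ln\ell}+\frac4\ell+9^r\ell^{r/2}\frac\alpha n.$$

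PROOF. Write $w=w_{g-1}$, $\rho=\rho_g$ and $\omega=I_\ell\otimes\rho_{g-1}$. Sums over $t$ run over group $g$. Since $\phi_g\phi_g^\top\preceq I$, we have $\rho\preceq\omega$.

Let $(\lambda_i,\mathbf a_i)$ be orthonormal eigenpairs of $\rho$ with positive eigenvalues, and let $(\mu_j,\mathbf b_j)$ be those of $\omega$. Each $\mathbf a_i$ lies in the span of the $\mathbf b_j$. As in [14], consider the probability distribution

$$\pi_{ij}=\lambda_i\langle\mathbf a_i,\mathbf b_j\rangle^2$$

and the random ratio $\zeta=\lambda_i/\mu_j$. With $\omega^+$ the pseudoinverse, $\rho\preceq\omega$ implies $\rho^{1/2}\omega^+\rho^{1/2}\preceq I$. Therefore

$$\mathrm E_\pi\zeta=\operatorname{tr}(\rho\,\omega^+\rho)\le1.$$

The partial trace of $\rho$ over its first factor is $\rho_{g-1}$, so

$$\mathrm E_\pi[-\ln\zeta]=\mathsf S(\rho)+\operatorname{tr}(\rho\ln\omega)=s_g.$$

It follows that $\mathrm E_\pi[\zeta-1-\ln\zeta]\le s_g$.

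We claim that every $\zeta>0$ satisfies

$$\frac1{1+\ell\zeta}\le\frac2\ell+\frac{4(\zeta-1-\ln\zeta)}{\ln\ell}.\tag{8}$$

This is clear for $\zeta\ge1/2$. Otherwise put $x=-\ln\zeta>\ln2$. Then $\zeta-1-\ln\zeta\ge x/4$, because $(1-e^{-x})/x$ is decreasing and is below $3/4$ at $x=\ln2$. By convexity of $e^x$ on $[0,\ln\ell]$, the left side of (8) is at most $\min(1,e^x/\ell)\le1/\ell+x/\ln\ell$. This proves (8).

Now define

$$M=\sum_{i,j}\frac{\ell\lambda_i}{\ell\lambda_i+\mu_j}\langle\mathbf a_i,\mathbf b_j\rangle\,\mathbf b_j\mathbf a_i^\top.$$

We have $\|M\|_F^2\le\operatorname{rank}\rho\le\ell^r$. Expanding in the two eigenbases gives

$$\widehat{\mathrm E}\|(I-M)w_g\|^2=\mathrm E_\pi\frac1{(1+\ell\zeta)^2},$$

$$\frac1\ell\sum_t\widehat{\mathrm E}\|M^\top(\mathbf e_t\otimes w)\|^2=\frac1\ell\operatorname{tr}(M^\top\omega M)=\mathrm E_\pi\frac{\ell\zeta}{(1+\ell\zeta)^2}.$$

Let $\phi_g^{-t}=\phi_g-z^t\mathbf e_t/\sqrt\ell$, and set

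$$p_t=\sqrt\ell\,\langle\mathbf e_t\otimes w,\ M(\phi_g^{-t}\otimes w)\rangle.$$

This polynomial has degree at most $2r-1$ and does not involve class $t$. It satisfies

$$z^t-p_t=\sqrt\ell\,\langle\mathbf e_t\otimes w,(I-M)w_g\rangle+z^t\langle M^\top(\mathbf e_t\otimes w),\mathbf e_t\otimes w\rangle.$$

On each row the vectors $\mathbf e_t\otimes w$ are orthonormal. Bessel's inequality, the two identities above, and (8) give

$$\frac1\ell\sum_t\widehat{\mathrm E}(z^t-p_t)^2\le2\,\mathrm E_\pi\frac1{1+\ell\zeta}\le\frac4\ell+\frac{8s_g}{\ln\ell}.\tag{9}$$

Let $\Delta^t=y^t-q^t$ with $q^t$ being $\alpha$-consistent. Then

$$|\Delta^t|=\Delta^tz^t\le\Delta^tp_t+\tfrac12(\Delta^t)^2+\tfrac12(z^t-p_t)^2.$$

Since $(\Delta^t)^2\le|\Delta^t|$, it follows that

$$|\Delta^t|\le2\Delta^tp_t+(z^t-p_t)^2.\tag{10}$$

A product of at most $2r-1$ signs $z^k=2y^k-1$ is a combination of conjunctions whose coefficients have absolute sum at most $3^{2r-1}$. Each of the $\ell^{2g-1}$ entries of $\widehat{\mathrm E}[\Delta^tw(\phi_g^{-t}\otimes w)^\top]$ is therefore bounded in absolute value by $\ell^{-(2g-1)/2}3^{2r-1}\alpha/n$. Its Frobenius norm is thus at most $3^{2r-1}\alpha/n$. With $M^{(t)}$ the $t$-th block of rows of $M$,

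$$\frac1\ell\sum_t\widehat{\mathrm E}[\Delta^tp_t]\le\frac{3^{2r-1}\alpha}{n\sqrt\ell}\sum_t\|M^{(t)}\|_F\le3^{2r-1}\ell^{r/2}\frac\alpha n.$$

Inserting this and (9) into the average of (10) proves the lemma. □

**LEMMA 4.** $\mathsf S(\rho_r)\le H+r/\ell+8r\delta\ln\ell$.

PROOF. We use three standard facts about positive semidefinite matrices of trace one [13, Chapter 11].

1. The entropy of a mixture is at most the Shannon entropy of its weights plus the average entropy of its components.
2. The entropy of a matrix on a tensor product is at most the sum of the entropies of its marginals.
3. $\mathsf S(\rho)\le-\operatorname{tr}(\rho\ln\nu)$ for every positive definite $\nu$ of trace one.

Let $y'$ be the row of the modified table, and define $\phi'_g$ from $y'$ as $\phi_g$ was defined from $y$. Conditioning on $y'$, the first two facts give

$$\mathsf S(\rho_r)\le H+\sum_g\widehat{\mathrm E}\,\mathsf S\big(\widehat{\mathrm E}[\phi_g\phi_g^\top\mid y']\big).$$

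Apply the third fact with $\nu$ proportional to $\phi'_g\phi_g'^\top+\ell^{-2}(I-\phi'_g\phi_g'^\top)$, a matrix of trace at most $1+1/\ell$. The $g$-th term of the sum is then at most

$$\frac1\ell+2\ln\ell\ \widehat{\mathrm E}\big[1-\langle\phi_g,\phi_g'\rangle^2\big].$$

If $y$ and $y'$ differ on a fraction $f$ of group $g$, then $1-\langle\phi_g,\phi'_g\rangle^2=1-(1-2f)^2\le4f$. The average of $f$ over rows and groups is at most $\delta$. □

Average Lemma 3 over the groups and apply Lemma 4. Since $4+8/\ln2<16$, Theorem 3 follows. □

## D. PROOF OF THEOREM 4

In each construction, class $t$ is complemented on a known set of examples according to an independent uniform bit $\sigma_t$. The features, the auxiliary labels and the class information will not depend on $\sigma_t$. Every method then has expected error $1/2$ on each example of that set. Averaging over $t$, and fixing a choice of the bits whose error is at least the mean, gives the claims.

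We use the BCH construction, as in [1]. For $L$ a power of two and $a\in\mathbb F_L$, regard

$$g_a=(1,a,a^3,\dots,a^{2r-1})$$

as a binary vector of length $1+r\log_2L$. Any set of at most $2r+1$ of these vectors is linearly independent. Indeed, a nonempty subset summing to zero has even size, hence size at most $2r$. By squaring, its power sums of degrees $0,\dots,2r$ all vanish. This contradicts the invertibility of a Vandermonde matrix.

**(a)** Form a block with $2L^r$ rows indexed by the binary vectors $x$ of this length, and $L$ columns given by $y^a(x)=\langle g_a,x\rangle+\sigma_a$ modulo 2. For any nonempty set $U$ of at most $2r+1$ columns, exactly $2L^r2^{-|U|}$ rows have all labels in $U$, whatever the bits.

Place $K/L$ such blocks along the diagonal, with independent bits and zeros elsewhere. Use the row index as the feature. Counts involving two blocks vanish, so no count of order $2r+1$ depends on the bits. Each class has $L^r$ examples and is ambiguous on a fraction $L/K$ of the rows. Its expected error is at least $L/(2K)$.

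**(b)** Take the vectors $g_a$ with $L=K$, and let $J=\lceil(1+r\log_2K)/\log_2n\rceil$. Choose an injective $\mathbb F_2$-linear map from their ambient space into $\mathbb F_n^J$. Write $(c_{a1},\dots,c_{aJ})$ for the image of $g_a$, and put

$$f_a(x)=\sum_{j=1}^Jc_{aj}x^{2j-1},\qquad y^a(x)=\operatorname{Tr}f_a(x)+\sigma_a,\qquad x\in\mathbb F_n.$$

A nonempty sum of at most $2r+1$ distinct $f_a$ is a nonzero polynomial of odd degree at most $2J-1$. Weil's bound [8, Theorem 5.38] states that

$$\Big|\sum_{x\in\mathbb F_n}(-1)^{\operatorname{Tr}f(x)}\Big|\le(\deg f-1)\sqrt n$$

for $f$ of odd degree. Expanding a conjunction in characters shows that the count for a set $U$ of at most $2r+1$ classes differs from $n2^{-|U|}$ by at most

$$(2J-2)\sqrt n\le2r\frac{\ln K}{\ln n}\sqrt n.$$

Report $n2^{-|U|}$ as the class information, and use $x$ as the feature. Each class is then ambiguous on all rows.

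**(c)** By the greedy Gilbert–Varshamov argument, $\mathbb F_2^D$ contains vectors $g_1,\dots,g_K$ with no linear dependency of size at most $2r+1$, as soon as $2^D>\sum_{j\le2r}\binom Kj$. This sum is at most $(e\ell/2)^{2r}$, so we may take $D\ln2\le4r\ln\ell$.

Put $p=\min\{1,H/(8r\ln\ell)\}$. With probability $p$, draw $X$ uniformly from $\mathbb F_2^D$ and set $Y^t=\langle g_t,X\rangle+\sigma_t$. Otherwise let $X$ be one additional point with no labels. For every choice of the bits, the label entropy is at most $\ln2+4pr\ln\ell\le H$. The probabilities of order $2r+1$ do not depend on the bits. Each class is ambiguous on a set of probability $p$, so the expected error is at least $p/2$. □
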